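# How Much Does an Equational Constraint Save in Cylindrical Algebraic Decomposition?

Claude

*Autonomous unpublished manuscript*

## Abstract

An equational constraint (EC) is expected to lower by one the double exponent in the size of a cylindrical algebraic decomposition (CAD). England, Bradford and Davenport gave an algorithm for multiple ECs. They argued that it achieves this after Gröbner basis preprocessing, provided the ECs belong to the variables projected first.

We show that it does not. For every odd $n\ge5$ we give a formula in $n$ variables, with $n$ polynomials of degree at most two, on which the algorithm returns more than $2^{2^{(n-3)/2}}$ cells although fewer than $2^{n+3}$ suffice. The formula has $n-1$ ECs, which already form a reduced Gröbner basis.

We then find what ECs do save, wherever they sit in the variable ordering. Assume that they have distinct main variables and that none is nullified at a complex solution of those below it, as holds for monic ECs. Let the degrees of the other polynomials sum to at most $D$, and let the EC for $x_k$ have degree at most $e_k\le D$. Suppose $r\ge1$ variables have no EC, with $r_k$ of them below $x_k$. For fixed $n$, the smallest truth-invariant CAD then has worst case size $\Theta\big(D^{2^r-1}\prod_k e_k^{2^{r_k}}\big)$. So, for given degrees, the customary position for the ECs is the most expensive one. The assumption on nullification cannot be replaced by primitivity.

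## 1. Introduction

### 1.1. Cylindrical algebraic decomposition

A Cylindrical Algebraic Decomposition (CAD) divides $\mathbb R^n$ into cells, one variable at a time. It is *truth-invariant* for a formula if the formula is constantly true or constantly false on each cell. Collins (1975) showed how to compute such a decomposition and use it to eliminate quantifiers. The number of cells can be doubly exponential in $n$, whichever algorithm is used (Davenport and Heintz, 1988; Brown and Davenport, 2007). It is therefore important to know which features of a formula bring that number down.

### 1.2. Equational constraints

An *Equational Constraint* (EC) is a polynomial equation implied by the formula. Collins (1998) proposed a reduced projection operator to exploit one, and McCallum (1999) justified it for the first projection. For later projections McCallum (2001) used a larger operator, which retains the discriminants of all the polynomials.

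England, Bradford and Davenport (2020), henceforth EBD, combined these operators with savings in the lifting phase. Following England and Davenport (2016), they argued that their algorithm is doubly exponential only in $n-\ell$ when $\ell$ primitive ECs are taken from a Gröbner basis. Their analysis requires these ECs to belong to the top $\ell$ variables.

Later work has carried ECs over to Lazard's projection (Davenport et al., 2023) and estimated the degree growth of iterated resultants (Davenport et al., 2024). It has also reduced the second projection further under special conditions (Davenport et al., 2026).

The complexity estimates in this literature are upper estimates. The classical lower bounds cannot test them, because they rest on non-primitive ECs (EBD, Section 9.2). This leaves three questions.

- Does the EBD algorithm meet the bound stated for it?
- How many cells are really needed, and how does this depend on the positions of the ECs?
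- Is primitivity the right assumption on an EC?

### 1.3. Contribution and plan

Section 2 gives the background. In Section 3 we answer the first question negatively. The algorithm remains doubly exponential in $n$ on quadratic input with $n-1$ ECs (Theorem 4). In its worst case, the exponent of the input degree is at least $2^{n-3}$ (Theorem 5).

Sections 4–6 answer the second question for ECs with distinct main variables that are *proper* (Definition 1) and satisfy a mild degree condition. We construct a CAD in Section 4, bound its size in Section 5 and prove a lower bound for all CADs in Section 6. For fixed $n$ the two bounds agree up to a constant factor (Corollary 12). No well-orientedness is assumed of the other polynomials or of their projections.

Section 7 examines the effect of position. Section 8 shows that primitivity cannot replace properness (Corollary 13) and lists the caveats. Section 9 is a summary.

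Several of our tools are borrowed.

- Obtaining real cells from a decomposition of complex space is due to Chen et al. (2009); see also Chen (2023).
- The polynomials that bound our degrees come from the reduced operator of Collins (1998), with the coefficients of Lazard (1994).
- The use of test curves with Puiseux's theorem is due to McCallum, Parusiński and Paunescu (2019). Our probes are also related to the restricted order of Michel, Brown and Mathonet (2026), but are complex and need not be immersions.

Minimal CADs of individual sets were studied by Michel, Mathonet and Zénaïdi (2024). Our concern is their worst case size.

## 2. Background Material

### 2.1. Terminology

The variables are ordered $x_1\prec\dots\prec x_n$, and $x_k$ is said to have *level* $k$. The *main variable* of a polynomial is the greatest that occurs in it. Degree means total degree unless a variable is named.

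A CAD is a sequence of partitions $\mathcal D_k$ of $\mathbb R^k$, starting from $\mathcal D_0=\{\mathbb R^0\}$. Above each cell $S\in\mathcal D_{k-1}$ the cells of $\mathcal D_k$ form a *stack*. It consists of the graphs of finitely many continuous semi-algebraic functions $\theta_1<\theta_2<\cdots$ on $S$, called *sections*, and the regions into which these cut $S\times\mathbb R$, called *sectors*. The *size* of the CAD is the number of cells of $\mathcal D_n$.

Sections are closed in $S\times\mathbb R$ and sectors are open in it. In particular, a connected set covered by the sections over $S$ lies in just one of them.

### 2.2. Formulae with ECs

We consider formulae

$$\phi=\Big(\bigwedge_{k\in I}f_k=0\Big)\wedge\psi. \tag{1}$$

Here $I\subseteq\{1,\dots,n\}$, and $f_k$ is an integer polynomial with main variable $x_k$ and degree at most $e_k$. The formula $\psi$ is any Boolean combination of sign conditions on non-zero integer polynomials $g_1,\dots,g_m$, whose degrees sum to at most $D$, where $D\ge1$.

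The levels in $I$ are *constrained* and the others are *free*. We write $\ell=|I|$ and $r=n-\ell$, and let $r_k$ be the number of free levels below $k$. Let $V_k\subseteq\mathbb C^k$ be the common zero set of the $f_j$ with $j\le k$.

A polynomial with main variable $x_k$ is *nullified* at a point of $\mathbb C^{k-1}$ if all its coefficients in $x_k$ vanish there.

**Definition 1.** The ECs in (1) are *proper* if, for each $k\in I$, the polynomial $f_k$ is nullified at no point of $V_{k-1}$.

For example, ECs with constant leading coefficients are proper.

### 2.3. The EBD algorithm

At level $k$, let $B$ be the set of irreducible factors with main variable $x_k$ of the current polynomials. Let $F\subseteq B$ be the factors of the EC. The three operators are

$$
\begin{aligned}
P(B)&=\operatorname{coeff}(B)\cup\operatorname{disc}(B)\cup\operatorname{res}(B),\\
P_F(B)&=P(F)\cup\{\operatorname{res}(f,g): f\in F,\ g\in B\setminus F\},\\
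P_F^*(B)&=P_F(B)\cup\operatorname{disc}(B\setminus F)\cup\operatorname{coeff}(B\setminus F).
\end{aligned}
$$

Algorithm 1 of EBD uses $P$ at free levels. At constrained levels it uses $P_F$ if $k\in\{2,n\}$ and $P_F^*$ otherwise. We need only the following properties.

- **(E1)** Factors that do not involve $x_k$ are passed down unchanged.
- **(E2)** At a constrained level the resultants in $P_F(B)$ are taken. At every level $3\le k\le n-1$ the discriminant of every element of $B$ is taken.
- **(E3)** If level 1 is free, the real line is split at every real root of the polynomials that reach it.
- **(E4)** At a constrained level only the EC is used for lifting. The algorithm fails only if a polynomial used for lifting is nullified.

### 2.4. Puiseux's theorem with parameters

Let $\mathcal R=\mathbb C\{s,t\}$ be the ring of convergent power series in a tuple $s$ and one further variable $t$. Call an element of $\mathcal R[1/t]$ *pure* if it equals $t^b\omega$ with $b\in\mathbb Z$ and $\omega$ a unit of $\mathcal R$. The pure elements are exactly the units of $\mathcal R[1/t]$. So a product is pure if and only if each of its factors is.

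**Theorem 1** (McCallum, Parusiński and Paunescu, 2019, Thm. 4.1)**.** *Let $f\in\mathcal R[z]$ be monic with pure discriminant. After $t$ is replaced by a suitable positive power of $t$, the polynomial $f$ splits into linear factors over $\mathcal R$.*

## 3. The Cost of the Extra Discriminants

The operator $P_F^*$ omits the resultants between different elements of $B\setminus F$. Our idea is to hide many hyperplanes inside one irreducible polynomial, whose discriminant then contains those resultants anyway. The difficulty is to keep this going at every level, since the algorithm factorises after each step.

### 3.1. A chain of irreducible discriminants

Fix $\nu,\rho\ge1$ and distinct primes $p_1,\dots,p_\nu$. Put $K=\mathbb Q(\sqrt{p_1},\dots,\sqrt{p_\nu})$. For $\epsilon\in\{\pm1\}^\nu$ put $\tau_\epsilon=\sum_j\epsilon_j\sqrt{p_j}$. These numbers are distinct and conjugate.

**Lemma 2.** *There are integers $c_1,\dots,c_\rho$ such that the numbers $\beta_{i,\epsilon}=c_i+\tau_\epsilon$ are positive, and no non-empty product of distinct ones is a square in $K$.*

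*Proof.* We choose the $c_i$ in turn. Infinitely many primes split completely in $K$. Take one, $q$, that is coprime to the differences of the $\tau_\epsilon$ and to the $\beta$'s already chosen, and let $\mathfrak q$ be a prime of $K$ above it.

The integers of $K$ modulo $\mathfrak q^2$ form the ring $\mathbb Z/q^2$. So for one fixed $\epsilon$ we can choose a large $c_i$ with $c_i+\tau_\epsilon\equiv q\pmod{\mathfrak q^2}$. At $\mathfrak q$ the number $\beta_{i,\epsilon}$ has valuation one, and every other $\beta_{i',\epsilon'}$ with $i'\le i$ has valuation zero. The conjugates of $\mathfrak q$ do the same for the other values of $\epsilon$.

Given a non-empty product, pick a factor with the largest $i$. The product has valuation one at the corresponding prime, so it is not a square. ∎

Adjoin all the positive roots $\sqrt{\beta_{i,\epsilon}}$ to $K$. This gives a real field that is normal over $\mathbb Q$. By Lemma 2 and Kummer theory these roots are linearly independent over $K$, and every change of their signs is induced by an automorphism fixing $K$.

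It follows that for each $\eta\in\{\pm1\}^\nu$ there is an automorphism with

$$\sqrt{p_j}\mapsto\eta_j\sqrt{p_j},\qquad \sqrt{\beta_{i,\epsilon}}\mapsto\sqrt{\beta_{i,\eta\epsilon}}, \tag{2}$$

where $\eta\epsilon$ is the coordinatewise product. Indeed, any extension of the given automorphism of $K$ satisfies (2) up to signs, and the signs can be corrected.

Take variables $u\prec w_1\prec\dots\prec w_\nu$. For $0\le j\le\nu$ and $\delta\in\{\pm1\}^j$ define

$$L_\delta=u+\sum_{h=1}^{j}\delta_h\sqrt{p_h}\,w_h+2^{j-\nu}\sum_{\epsilon\text{ extends }\delta}\ \sum_{i=1}^{\rho}\sqrt{\beta_{i,\epsilon}}.$$

By (2), the forms $L_\delta$ with a given $j$ are all conjugate. So they divide one irreducible integer polynomial $N_j$, which is a constant multiple of the product of their distinct conjugates. We take $N_\nu$ to be monic in $u$. It is then the product of the $2^{\nu+\rho}$ forms

$$u+\sum_h\epsilon_h\sqrt{p_h}\,w_h+\sum_i\pm\sqrt{\beta_{i,\epsilon}}.$$

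**Lemma 3.** *For $1\le j\le\nu$, the polynomial $N_j$ has main variable $w_j$, and $N_{j-1}$ divides its non-zero discriminant. The polynomial $N_0(u)$ has at least $2^{\rho2^\nu}$ distinct real roots.*

*Proof.* The linear factors of $N_j$ are distinct and all involve $w_j$, so the discriminant is non-zero. For $\delta$ of length $j-1$ we have

$$L_{(\delta,+1)}+L_{(\delta,-1)}=2L_\delta.$$

Wherever $L_\delta$ vanishes, these two factors of $N_j$ therefore share a root in $w_j$. Thus $L_\delta$ divides the discriminant, and so does $N_{j-1}$.

The roots of $N_0$ include all the numbers $2^{-\nu}\sum_{i,\epsilon}\pm\sqrt{\beta_{i,\epsilon}}$. These are real, and they are distinct by linear independence. ∎

### 3.2. Quadratic input

The polynomial $N_\nu$ has large degree, but the algorithm can be made to build it from quadratics. Take $\rho=1$ and the $n=2\nu+3$ variables

$$u\prec v\prec w_1\prec\dots\prec w_\nu\prec y_1\prec\dots\prec y_\nu\prec z.$$

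Consider the formula

$$v=0\ \wedge\ \bigwedge_{j}\big(w_j=0\wedge y_j^2=p_j\big)\ \wedge\ z^2=c_1+\sum_jy_j\ \wedge\ u+\sum_jw_jy_j+z>0. \tag{3}$$

The ECs have the pairwise coprime leading monomials $v,w_j,y_j^2,z^2$, none of which divides any other term of an EC. So they form a reduced lexicographic Gröbner basis, and preprocessing leaves them unchanged.

**Theorem 4.** *On formula (3), with its $n-1$ equations designated as ECs, the EBD algorithm returns more than $2^{2^{(n-3)/2}}$ cells. There is a truth-invariant CAD for (3), in the same ordering, with fewer than $2^{n+3}$ cells.*

*Proof.* The first projection produces the resultant

$$R_\nu=\Big(u+\sum_j w_jy_j\Big)^2-c_1-\sum_j y_j.$$

Define $R_{j-1}=\operatorname{res}_{y_j}(y_j^2-p_j,R_j)$. This is the product of the values of $R_j$ at $y_j=\pm\sqrt{p_j}$, and hence $R_0=N_\nu$.

Each $R_j$ is monic in $u$, so a factorisation of $R_j$ would give one of $N_\nu$. Thus each $R_j$ is irreducible. For $j\ge1$ it involves $y_j$, since otherwise $R_{j-1}$ would be a square. By (E2), the algorithm produces $R_{\nu-1},\dots,R_0$ in turn.

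The variables $w_j$ have levels between $3$ and $n-1$. By (E2) and Lemma 3, the factors $N_{\nu-1},\dots,N_0$ appear next. By (E1) and (E3), the line is split at $2^{2^\nu}$ points or more. The ECs are monic, so by (E4) the algorithm does not fail.

For the second claim, note that the ECs define $2^{\nu+1}$ lines parallel to the $u$-axis. On each of them the inequality reads $u\pm\sqrt{\beta_{1,\epsilon}}>0$. Split the $u$-axis at the $2^{\nu+1}$ points $\pm\sqrt{\beta_{1,\epsilon}}$. At each later level, cut at the roots of the EC above those cells that satisfy the earlier ECs, and extend the remaining cells to cylinders. The result is truth-invariant.

Above a cell of the line, each linear EC adds two cells and the $j$th quadratic EC adds $2^{j+1}$. The size is therefore

$$(2^{\nu+2}+1)(2^{\nu+3}+2\nu-1)<2^{2\nu+6}=2^{n+3}.\qquad∎$$

**Example 1.** Take $\nu=1$, $p_1=2$ and $c_1=3$. Then

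$$N_1=(u^2+2w_1^2-3)^2-2(2uw_1-1)^2,$$

whose zero set is the four lines bounding a parallelogram. The formula changes its truth value only at the roots of $N_1(u,0)=u^4-6u^2+7$. The algorithm also splits the line at the roots of $N_0=2u^4-6u^2+1$, which lie below the vertices. For $\nu=5$, that is $n=13$, the polynomial $N_0$ has at least $2^{32}$ real roots, whereas $34{,}185$ cells suffice.

**Remark 1.** The lower bound does not depend on the linear ECs, which an implementation might substitute away. It is unchanged if they are replaced by $v^2=2$ and $w_j^2=2$. It also survives the use of $P_F$ for the second projection, since only resultants are needed there.

### 3.3. The exponent of the degree

**Theorem 5.** *Let $n\ge4$, let $I\subseteq\{2,\dots,n\}$, and let $d>2^{n-3}$ be a power of two. There is a polynomial $g$ of degree $d$ such that, on the formula $\bigwedge_{k\in I}(x_k=0)\wedge g>0$, the EBD algorithm splits the real line at*

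$$\big(d/2^{n-3}\big)^{2^{n-3}}$$

*points or more. If $I=\{2,\dots,n\}$ it does not fail, and so returns at least this many cells.*

*Proof.* Put $\nu=n-3$ and write $d=2^{\nu+\rho}$. Take $g=N_\nu$, with $u=x_1$ and $w_j=x_{j+2}$. Now apply Lemma 3 and (E1)–(E4). ∎

**Remark 2.** For $\ell=n-1$, the exponent of $d$ given by EBD (Section 8.2) evaluates to $n(n-1)/2$. Theorem 5 contradicts this for every $n\ge8$. Their Table 3 is stated for $P_F^*$, but its entries are derived from the polynomials in $P_F$. The discriminants of $B\setminus F$ are missed, and each round of these can square the degree. The bound in their Section 6, which is doubly exponential in $n$, is not contradicted.

## 4. Building a Smaller CAD

We now show that the excess is the fault of the algorithm. Throughout Sections 4 and 5 the ECs are assumed to be proper.

### 4.1. Critical sets

By a *variety* we mean a nonsingular, Zariski locally closed subset of some $\mathbb C^k$. Its irreducible components are disjoint. A *hypersurface* in it is a Zariski closed subset of pure codimension one, possibly empty.

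**Lemma 6.** *Let $Y$ be an irreducible variety and let $Z$ be a hypersurface in $Y\times\mathbb C$. Let $q$ be the number of points in the general fibre of $Z$ over $Y$. The points of $Y$ whose fibre does not have exactly $q$ points form a hypersurface $\Delta$. The part $Z^\circ$ of $Z$ over $Y\setminus\Delta$ is a variety, and is a finite unramified covering of $Y\setminus\Delta$.*

*Proof.* The local rings of $Y$ are factorial. So Zariski locally on $Y$, the set $Z$ is defined by a squarefree polynomial $h$ in the last coordinate $z$, and $\deg_zh=q$.

If $q=0$, then $\Delta$ is the zero set of $h$. Otherwise it is the zero set of the non-zero function $\operatorname{res}(h,h_z)=\pm\operatorname{ldcf}(h)\operatorname{disc}(h)$. Off that set, $h$ has an invertible leading coefficient and simple roots. ∎

**Definition 2.** For each variety $Y\subseteq V_k$ we define a hypersurface $\operatorname{Crit}(Y)$ in $Y$, by descending induction on $k$. Components are treated separately, so let $Y$ be irreducible.

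If $Y\subseteq V_n$, then $\operatorname{Crit}(Y)$ is the union of the zero sets in $Y$ of those $g_i$ that do not vanish identically on $Y$.

If $Y\subseteq V_{k-1}$ with $k\le n$, put

$$Z(Y)=\begin{cases}\{f_k=0\}\cap(Y\times\mathbb C)&\text{if }k\in I,\\ \operatorname{Crit}(Y\times\mathbb C)&\text{if }k\notin I.\end{cases}$$

This is a hypersurface in $Y\times\mathbb C$, by properness in the first case and by induction in the second. Let $q(Y)$, $\Delta$ and $Z^\circ$ be given by Lemma 6, and let $\pi$ be the projection to $Y$. Put

$$\operatorname{Crit}(Y)=\Delta\cup\pi\big(\operatorname{Crit}(Z^\circ)\big).$$

Since $\pi$ is finite on $Z^\circ$, the second set is a hypersurface in $Y\setminus\Delta$. So the union is a hypersurface in $Y$, as required.

The same induction gives two further properties. First, $\operatorname{Crit}(U)=\operatorname{Crit}(Y)\cap U$ for Zariski open $U\subseteq Y$. Second, the construction commutes with complex conjugation.

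Call $Y$ *regular* if $\operatorname{Crit}(Y)$ is empty. A point is regular. If $Y\subseteq V_{k-1}$ is irreducible and regular, then $Z(Y)$ is a regular variety and an unramified covering of all of $Y$. If moreover $k$ is free, then $(Y\times\mathbb C)\setminus Z(Y)$ is also regular, by the first property.

### 4.2. The decomposition

We build $\mathcal D_0,\dots,\mathcal D_n$ and mark certain cells as *admissible*. Each admissible cell of $\mathcal D_k$ is assigned an irreducible regular variety $Y\subseteq V_k$ that contains it and is stable under conjugation. The cell $\mathbb R^0$ is admissible, with $Y=\mathbb C^0$.

Let $S\in\mathcal D_{k-1}$ be admissible, with variety $Y$. Over a point of $S$, the fibre of $Z(Y)$ consists of $q(Y)$ distinct numbers. They vary continuously with the point and are permuted by conjugation. None can enter or leave the real axis, for it would then meet its conjugate.

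Since $S$ is connected, the real points of $Z(Y)$ over $S$ therefore form at most $q(Y)$ disjoint continuous semi-algebraic graphs. We take these as the sections over $S$, and continue as follows.

- Every section is admissible. It is assigned the component of $Z(Y)$ that contains it.
- If $k$ is free, every sector is admissible and is assigned $(Y\times\mathbb C)\setminus Z(Y)$.
- If $k$ is constrained, the sectors are not admissible.

The component assigned to a section is stable under conjugation because it has a real point. A cell that is not admissible is extended to a single cylinder, which is again not admissible.

**Lemma 7.** *The resulting CAD is truth-invariant for $\phi$.*

*Proof.* On a cell that is not admissible, some $f_k$ has no zero, so $\phi$ is false. An admissible cell of $\mathcal D_n$ lies in an irreducible regular variety $Y\subseteq V_n$. All the ECs hold on $Y$, and each $g_i$ vanishes either everywhere or nowhere on $Y$. Cells are connected, so each $g_i$ has constant sign on the cell. ∎

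## 5. Complexity Analysis

At a constrained level we clearly have $q(Y)\le e_k$. The work lies in bounding $q(Y)$ at a free level, where $Y$ is a variety of which we know almost nothing. We do this by comparison with one fixed sequence of polynomials.

### 5.1. The comparison polynomials

We define non-zero polynomials $G_k\in\mathbb Q[x_1,\dots,x_k]$, starting with $G_n=g_1\cdots g_m$. Given $G_k$, write $z=x_k$.

Let $F_k$ be the squarefree part of $f_k$ if $k$ is constrained, and of $G_k$ if $k$ is free. Let $H_k$ be the product of the irreducible factors of $G_k$ that do not divide $F_k$. Thus $G_k$ divides a power of $F_kH_k$, and $H_k=1$ at a free level.

If $F_k$ does not involve $z$, which can happen only at a free level, put $G_{k-1}=F_k$. Otherwise put

$$G_{k-1}=\operatorname{tc}(F_k)\cdot\operatorname{res}_z(F_k,\partial_zF_k)\cdot\operatorname{res}_z(F_k,H_k), \tag{4}$$

where $\operatorname{tc}$ denotes the lowest non-zero coefficient in $z$. All three factors are non-zero. Note that no discriminant of $H_k$ is taken.

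The degree of a resultant is at most the product of the two degrees. So if $e=\deg F_k$, then (4) has degree at most $e+e(e-1)+e\deg H_k$. This gives

$$\deg G_{k-1}\le\begin{cases}e_k(e_k+\deg G_k)&\text{if }k\in I,\\ (\deg G_k)^2&\text{if }k\notin I.\end{cases} \tag{5}$$

### 5.2. Probes

The polynomial $G_k$ may vanish identically on the variety that interests us. We therefore examine it along a family of arcs that start from the variety.

**Definition 3.** Let $X$ be a complex submanifold of $\mathbb C^k$ and let $y\in X$. Let $\sigma(s)$ be a holomorphic chart of $X$ with $\sigma(0)=y$. A *probe* of $X$ at $y$ is a tuple $\gamma\in\mathcal R^k$ with $\gamma(s,0)=\sigma(s)$. It is *good* if $G_k(\gamma)$ is pure.

Replacing $t$ by a positive power of $t$ takes good probes to good probes.

**Lemma 8.** *Let $\gamma$ be a good probe of $X\subseteq\mathbb C^{k-1}$ at $y$. Replace $t$ by a suitable power. Then there are a connected neighbourhood $U$ of $y$ in $X$, and at most $\deg_zF_k$ pairwise disjoint holomorphic graphs over $U$, with the following properties.*

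*(a) We have $F_k(\gamma,z)=t^bQ$, where $b\ge0$ and $Q\in\mathcal R[z]$. The zero set of $Q|_{t=0}$ in $U\times\mathbb C$ is the union $\Gamma$ of the graphs.*

*(b) Each graph has a good probe at its point above $y$.*

*Proof.* Write $F=F_k$, $H=H_k$ and $\mu=\deg_zF$. If $\mu=0$, then $F(\gamma)$ is pure and we take no graphs. So let $\mu\ge1$.

By (4), the values at $\gamma$ of $\operatorname{ldcf}(F)$, $\operatorname{disc}(F)$, $\operatorname{tc}(F)$ and $\operatorname{res}(F,H)$ are all pure. Let $a$ be the first of these. The monic polynomial $a^{\mu-1}F(\gamma,z/a)\in\mathcal R[z]$ has discriminant $a^{(\mu-1)(\mu-2)}\operatorname{disc}(F)(\gamma)$, which is pure. By Theorem 1, after replacing $t$ by a power,

$$F(\gamma,z)=a\prod_{i=1}^{\mu}(z-\xi_i),\qquad \xi_i\in\mathcal R[1/t].$$

Up to signs and powers of $a$, the other three pure values are

$$\prod_{i<j}(\xi_i-\xi_j)^2,\qquad\prod_{\xi_i\ne0}\xi_i,\qquad\prod_iH(\gamma,\xi_i).$$

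Hence every difference $\xi_i-\xi_j$ with $i\ne j$, every non-zero $\xi_i$ and every $H(\gamma,\xi_i)$ is pure.

Let $J=\{i:\xi_i\in\mathcal R\}$. For $i\notin J$, purity gives $1/\xi_i\in t\mathcal R$. Therefore

$$F(\gamma,z)=t^b\omega\prod_{i\notin J}(1-z/\xi_i)\prod_{i\in J}(z-\xi_i)$$

for some $b\in\mathbb Z$ and some unit $\omega$ of $\mathcal R$. Call the right side $t^bQ$. Then

$$Q|_{t=0}=\omega(s,0)\prod_{i\in J}(z-\theta_i(s)),\qquad\text{where }\theta_i(s)=\xi_i(s,0).$$

The coefficient of $z^{|J|}$ in $Q$ is thus a unit. As $F(\gamma,z)\in\mathcal R[z]$, we get $b\ge0$.

Since $\xi_i-\xi_j$ is pure, $\theta_i-\theta_j$ is either identically zero or non-zero at $s=0$. On a small enough $U$, the distinct $\theta_i$ therefore have disjoint graphs, and $\omega(s,0)$ has no zero. This proves (a).

For (b), fix $i\in J$ and consider $\gamma'=(\gamma,\xi_i+t^M)$ with $M\ge1$. This is a probe of the graph of $\theta_i$. We have

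$$F(\gamma')=a\,t^M\prod_{j\ne i}(\xi_i-\xi_j+t^M),\qquad H(\gamma')\equiv H(\gamma,\xi_i)\pmod{t^M\mathcal R}.$$

A pure element stays pure when an element of $t^M\mathcal R$ is added to it, provided $M$ is large. So for large $M$ both $F(\gamma')$ and $H(\gamma')$ are pure, and hence so is $G_k(\gamma')$. ∎

**Lemma 9.** *(a) If a variety $Y\subseteq V_k$ has a good probe at $y$, then $y\notin\operatorname{Crit}(Y)$.*

*(b) If $k$ is free and $Y\subseteq V_{k-1}$ is irreducible, then $q(Y)\le\deg G_k$.*

*Proof.* (a) We may take $Y$ to be irreducible, and we use descending induction on the level.

At level $n$, each $g_i(\gamma)$ is pure. Putting $t=0$ shows that $g_i$ either is non-zero at $y$ or vanishes on a neighbourhood of $y$ in $Y$. In the second case it vanishes on all of $Y$. So $y\notin\operatorname{Crit}(Y)$.

Now let $Y\subseteq V_{k-1}$ have a good probe $\gamma$ at $y$, and take $U$, $\Gamma$, $b$ and $Q$ from Lemma 8. We claim that

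$$Z(Y)\cap(U\times\mathbb C)\subseteq\Gamma. \tag{6}$$

If $k$ is constrained, then $b=0$, since otherwise $f_k$ would be nullified at $y$. So (6) holds with equality.

If $k$ is free, take a point $(\sigma(s_0),z_0)$ of $U\times\mathbb C$ outside $\Gamma$. With a new parameter $s'$, the tuple $(\gamma(s_0+s,t),\,z_0+s')$ is a probe of $Y\times\mathbb C$ at this point. By Lemma 8(a), $F_k$ is pure on it, and hence so is $G_k$. By induction the point is not in $\operatorname{Crit}(Y\times\mathbb C)=Z(Y)$. This proves (6).

The left side of (6) is a closed analytic set of pure dimension $\dim Y$. The right side is a disjoint union of connected manifolds of that dimension. So the left side is a union of some of the graphs. All its fibres then have the same number of points, and this number must be $q(Y)$. Hence $y\notin\Delta$, and

$$q(Y)\le\deg_zF_k. \tag{7}$$

Near each of its points above $y$, the variety $Z^\circ$ coincides with one of the graphs. By Lemma 8(b) and induction, none of these points is in $\operatorname{Crit}(Z^\circ)$. Therefore $y\notin\operatorname{Crit}(Y)$.

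(b) By (7), it is enough to find one point of $Y$ with a good probe. Take any chart $\sigma$, and choose $w\in\mathbb C^{k-1}$ with $G_{k-1}(\sigma(0)+w)\ne0$. Then $G_{k-1}(\sigma(s)+tw)$ is a non-zero polynomial in $t$ with holomorphic coefficients. Choose $s_0$ at which its lowest non-zero coefficient does not vanish. Then $\sigma(s_0+s)+tw$ is a good probe at $\sigma(s_0)$. ∎

**Remark 3.** One cannot simply use the graphs $\Gamma$ as sections. Take the EC $f_3=x_2^2+x_3^2$ and $g_1=x_2(x_4-1)-x_1x_3$, and let $Y$ be the $x_1$-axis in $\mathbb C^3$. The probe $(s,t,\sqrt{-1}\,t)$ is good at the origin and gives the graph $x_4=1+\sqrt{-1}\,s$, which has just one real point. The set $Z(Y)$ is stable under conjugation, and here it is empty. The EBD algorithm fails on this input, because $g_1$ is nullified on $Y$.

### 5.3. The cell count

We assume that the degrees of the ECs satisfy

$$e_k\le D\prod_{j\in I,\ j>k}e_j\qquad\text{for all }k\in I. \tag{8}$$

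This holds in particular if every $e_k\le D$. Put $D_n=D$ and define $D_{k-1}$ as in Table 1. By (8) we have $e_k\le D_k$, and so (5) gives $\deg G_k\le D_k$ for all $k$. Lemma 9(b) then gives the bound on the number of sections at a free level.

**Table 1.** Growth at level $k$.

| Level | Sections in a stack, at most | $D_{k-1}$ |
|---|---|---|
| constrained | $e_k$ | $2e_kD_k$ |
| free | $D_k$ | $D_k^2$ |

In both rows a stack has at most $3D_{k-1}/D_k$ cells. The product over all levels telescopes to $3^nD_0/D$. In $D_0$, the factor $D$ has been squared $r$ times and the factor $2e_k$ has been squared $r_k$ times. With Lemma 7, this proves the following result.

**Theorem 10.** *Every formula (1) with proper ECs satisfying (8) has a truth-invariant CAD of size at most*

$$3^n\,D^{2^r-1}\prod_{k\in I}(2e_k)^{2^{r_k}}.$$

## 6. A Matching Lower Bound

### 6.1. The formula

Suppose $r\ge1$ and $a=\lfloor D/2^{r-1}\rfloor\ge1$. Write $u_1\prec\dots\prec u_r$ for the variables of the free levels. Take the monic ECs

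$$f_k=(x_k-1)(x_k-2)\cdots(x_k-e_k),\qquad k\in I.$$

Choose an integer $M$ greater than $a$ and every $e_k$. For $\epsilon=(\epsilon_2,\dots,\epsilon_r)\in\{\pm1\}^{r-1}$ and $k\in I\cup\{0\}$, let the numbers $c_{\epsilon,k}$ be pairwise distinct powers of $M$. Let $\psi$ state that none of the forms

$$u_1+\sum_{i=2}^{r}\epsilon_iu_i+\sum_{k\in I}c_{\epsilon,k}x_k+j\,c_{\epsilon,0},\qquad 1\le j\le a, \tag{9}$$

is zero. There are at most $D$ of these forms.

We define sets $\mathcal H_k$ of affine forms in $x_1,\dots,x_k$, from level $n$ down to the level of $u_1$. Each form has a *type*, which is a sign vector. The set $\mathcal H_n$ consists of the forms (9), with type $\epsilon$.

- If $k$ is constrained, $\mathcal H_{k-1}$ consists of the results of substituting $x_k=1,\dots,e_k$ into the forms of $\mathcal H_k$. Types are unchanged.
- If $x_k=u_i$ with $i\ge2$, the forms of type $\delta$ in $\mathcal H_{k-1}$ are the sums $L+L'$, where $L,L'\in\mathcal H_k$ have types $(\delta,+1)$ and $(\delta,-1)$.

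By induction, a form of type $\delta=(\delta_2,\dots,\delta_i)$ in $\mathcal H_k$ equals

$$2^{r-i}(u_1+\delta_2u_2+\dots+\delta_iu_i)+\sum_{j\in I,\ j\le k}\ \sum_{\epsilon\text{ extends }\delta}c_{\epsilon,j}\,x_j+\text{constant}.$$

So forms of the same type differ only in their constants. Written in base $M$, such a constant uses only the places $c_{\epsilon,j}$ for which $\epsilon$ extends $\delta$ and either $j=0$ or $j>k$.

A substitution writes the chosen value of $x_k$ into unused places. A sum combines two constants that use disjoint places. Different choices therefore give different forms. The number $h_k$ of forms of each type thus satisfies

$$h_n=a,\qquad h_{k-1}=\begin{cases}e_kh_k&\text{if }k\in I,\\ h_k^2&\text{if }k\notin I.\end{cases} \tag{10}$$

### 6.2. Every CAD must respect these forms

**Theorem 11.** *Every truth-invariant CAD for the formula of Section 6.1 has size at least*

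$$\big\lfloor D/2^{r-1}\big\rfloor^{2^r-1}\prod_{k\in I}e_k^{2^{r_k}}.$$

*Proof.* Fix such a CAD. A *sheet* of $\mathbb R^k$ is a flat obtained by giving each constrained $x_j$ with $j\le k$ a value in $\{1,\dots,e_j\}$. A point of a sheet is *interior* if some neighbourhood of it in that sheet lies within one cell of $\mathcal D_k$.

Let $p$ be an interior point of a sheet of $\mathbb R^{k-1}$. Let $U$ be an open ball about $p$ in the sheet, lying within one cell $S$. We make two observations.

*(i) If $k$ is constrained and $1\le j\le e_k$, then $U\times\{j\}$ lies in one section. In particular, $(p,j)$ is interior.*

Indeed, the projection of the solution set to $\mathbb R^k$ is a union of cells. It takes only finitely many values of $x_k$, so these cells are sections. The solution set is dense in every sheet of $\mathbb R^n$, so its projection contains a dense subset of $U\times\{j\}$. Sections are closed in $S\times\mathbb R$ and $U$ is connected, and (i) follows.

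*(ii) If $k$ is free, every point of $U\times\mathbb R$ that lies in a sector is interior.*

This holds because sectors are open in $S\times\mathbb R$.

We claim that no form in $\mathcal H_k$ vanishes at an interior point. At level $n$ this is clear: the formula is false at such a zero, and true at points of the sheet arbitrarily close to it. Assume the claim at level $k$, and suppose that a form in $\mathcal H_{k-1}$ vanishes at an interior point $p$.

If $k$ is constrained, a form in $\mathcal H_k$ vanishes at some $(p,j)$. This point is interior by (i), which is a contradiction.

If $k$ is free, write the form as $L+L'$. Over $U$, the zero sets of $L$ and $L'$ are graphs. By (ii) and the claim at level $k$, they avoid the sectors, so each lies in a single section. They meet above $p$, so these two sections are the same. Hence $L+L'$ vanishes throughout $U$. This is impossible, since its coefficient of $u_1$ is non-zero. The claim follows.

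Now call a cell *full* if it contains an interior point. The cell $\mathbb R^0$ is full. Consider the stack over a full cell of $\mathcal D_{k-1}$ with interior point $p$.

- If $k$ is constrained, the stack has at least $e_k$ full sections, by (i).
- If $k$ is free, the $h_k$ forms of one type have distinct zeros above $p$. By the claim and (ii), these zeros lie in sections. So there are more than $h_k$ sectors, and all of them are full by (ii).

The size is therefore at least $\prod_{k\in I}e_k\prod_{k\notin I}h_k$. If we continue the recurrence (10) down to level zero, this product telescopes to $h_0/h_n$, which is the stated bound. ∎

**Corollary 12.** *Fix $n$ and $I$ with $r\ge1$, and let $D$ and the $e_k$ satisfy (8). Among formulae (1) with proper ECs, the worst case size of a smallest truth-invariant CAD is*

$$\Theta\Big(D^{2^r-1}\prod_{k\in I}e_k^{2^{r_k}}\Big).$$

*The implied constants depend only on $n$.*

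*Proof.* Combine Theorems 10 and 11. If $D<2^{r-1}$, then (8) bounds all the parameters in terms of $n$, and the lower bound is trivial. ∎

## 7. The Effect of Position

Suppose that the ECs have degree at most $d$, and that there are $m$ other polynomials of degree at most $d$. We may take $D=md$, multiplying the forms (9) together in groups for the lower bound. Corollary 12 becomes

$$\Theta\Big(m^{2^r-1}\,d^{\,2^r-1+\sum_{k\in I}2^{r_k}}\Big).$$

The exponent of $m$ depends only on the number of ECs, but the exponent of $d$ depends on their positions. It equals $2^r-1+\ell$ when the ECs are at the bottom of the ordering, and $(\ell+1)2^r-1$ when they are at the top. Moving an EC below one more free variable halves its contribution.

**Example 2.** Table 2 lists the six ways to place two ECs among four variables. In each case the exponent of $m$ is $3$. With no ECs, both exponents are $15$.

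**Table 2.** The exact exponent of $d$ for $n=4$ and $\ell=2$.

| Constrained levels | 1, 2 | 1, 3 | 2, 3 | 1, 4 | 2, 4 | 3, 4 |
|---|---|---|---|---|---|---|
| Exponent of $d$ | 5 | 6 | 7 | 8 | 9 | 11 |

The ECs of Section 6.1 are univariate, and that formula does not depend on how the constrained variables are interleaved with the free ones. So a single family of formulae realises every entry of Table 2, under different orderings.

The analysis of EBD concerns ECs in the top $\ell$ variables whose degrees grow like $d,d^2,\dots,d^\ell$. With $D=md$, these degrees satisfy (8). If the ECs are proper, Corollary 12 gives the exact exponent of $d$ as

$$2^{n-\ell}\cdot\tfrac12(\ell^2+\ell+2)-1.$$

Its first term is the one that EBD obtained. So their estimate has the right leading term for the smallest CAD, although their algorithm does not attain it.

## 8. Caveats and the Need for Properness

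### 8.1. Primitivity is not enough

EBD (Section 9) regard primitivity as their one substantial restriction, and suggest that a Lazard-style theory might remove the failures caused by nullification. For nullified ECs, no method can do so while keeping the savings.

**Corollary 13.** *Let $n\ge3$ and $D\ge2^{n-3}$. For $3\le k\le n$ take the irreducible, primitive ECs $f_k=x_1x_k-x_2$. There is a formula (1) with these ECs for which every truth-invariant CAD has size at least*

$$\big\lfloor D/2^{n-3}\big\rfloor^{2^{n-2}-1}.$$

*Proof.* Take $\psi$ from Section 6.1, in the $n-2$ variables $x_3,\dots,x_n$ and with no constrained level. All the $f_k$ vanish when $x_1=x_2=0$. So above the point $(0,0)$, a truth-invariant CAD for $\phi$ induces a CAD of $\mathbb R^{n-2}$ that is truth-invariant for $\psi$. Now apply Theorem 11. ∎

With proper quadratic ECs at the same levels, Theorem 10 gives $O(D^3)$ cells for fixed $n$.

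### 8.2. Limitations

Theorem 10 bounds the number of cells. We make no claim about the time needed to compute the critical sets.

The constants in Corollary 12 differ by a factor that is doubly exponential in $r$. The corollary therefore determines the exponents of $D$ and the $e_k$, but not the exact dependence on $n$.

Properness is a condition on complex points. We do not know whether Theorem 10 still holds when it is imposed only on real points.

## 9. Summary

The discriminants retained by $P_F^*$ keep the EBD algorithm doubly exponential in the number of variables. This is so even for quadratic input with an EC at every level but one.

The expected saving does exist. For proper ECs with distinct main variables, under the degree condition (8), we have found the worst case size of the smallest truth-invariant CAD up to a factor depending only on $n$. An EC enters this size through its degree raised to the power $2^{r_k}$, where $r_k$ counts the free variables below it. Primitivity alone guarantees no such saving.

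The main tasks that remain are to find a practical algorithm that attains Theorem 10, and to test whether the sum $\sum_k2^{r_k}\log e_k$ is a useful guide when choosing a variable ordering.

## References

Brown, C.W., Davenport, J.H., 2007. The complexity of quantifier elimination and cylindrical algebraic decomposition. In: Proc. ISSAC '07, 54–60.

Chen, C., Moreno Maza, M., Xia, B., Yang, L., 2009. Computing cylindrical algebraic decomposition via triangular decomposition. In: Proc. ISSAC '09, 95–102.

Chen, R., 2023. A geometric approach to cylindrical algebraic decomposition. arXiv:2311.10515.

Collins, G.E., 1975. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In: LNCS 33, 134–183.

Collins, G.E., 1998. Quantifier elimination by cylindrical algebraic decomposition – twenty years of progress. In: Quantifier Elimination and Cylindrical Algebraic Decomposition. Springer, 8–23.

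Davenport, J.H., England, M., McCallum, S., 2026. Enhanced CAD-based quantifier elimination with multiple equational constraints. arXiv:2604.23873.

Davenport, J.H., England, M., McCallum, S., Uncu, A.K., 2024. Iterated resultants and rational functions in real quantifier elimination. arXiv:2312.16210.

Davenport, J.H., Heintz, J., 1988. Real quantifier elimination is doubly exponential. J. Symbolic Comput. 5, 29–35.

Davenport, J.H., Nair, A., Sankaran, G., Uncu, A.K., 2023. Lazard-style CAD and equational constraints. In: Proc. ISSAC '23. arXiv:2302.05813.

England, M., Bradford, R., Davenport, J.H., 2020. Cylindrical algebraic decomposition with equational constraints. J. Symbolic Comput. 100, 38–71. Numbering follows arXiv:1903.08999.

England, M., Davenport, J.H., 2016. The complexity of cylindrical algebraic decomposition with respect to polynomial degree. In: Proc. CASC 2016. arXiv:1605.02494.

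Lazard, D., 1994. An improved projection for cylindrical algebraic decomposition. In: Algebraic Geometry and its Applications. Springer, 467–476.

McCallum, S., 1999. On projection in CAD-based quantifier elimination with equational constraint. In: Proc. ISSAC '99, 145–149.

McCallum, S., 2001. On propagation of equational constraints in CAD-based quantifier elimination. In: Proc. ISSAC '01, 223–231.

McCallum, S., Parusiński, A., Paunescu, L., 2019. Validity proof of Lazard's method for CAD construction. J. Symbolic Comput. 92, 52–69. arXiv:1607.00264.

Michel, L., Brown, C.W., Mathonet, P., 2026. A new theory of projection for cylindrical algebraic decomposition. arXiv:2612.50248.

Michel, L., Mathonet, P., Zénaïdi, N., 2024. On minimal and minimum cylindrical algebraic decompositions. arXiv:2411.13218.
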